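# Geometric Hybrid Mechanical Systems: A Converse Lagrange–Dirichlet Theorem for Subanalytic Data and Frictionless Impacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the stable rest states of mechanical systems with impacts on real-analytic Riemannian manifolds. The admissible configurations form any closed subanalytic set, the potential is locally Lipschitz and subanalytic, and impacts are frictionless and do not increase the energy. If there is no damping and motions exist and continue past Zeno times, a rest state is Lyapunov stable if and only if it is a strict local minimizer of the constrained potential, whatever the impact law. At a point that is not a local minimizer, no motion of lower energy can remain nearby, even with viscous damping. The proofs use two vector fields tangent to Lipschitz stratifications and a formal motion that glides along the set of minimizers.

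## I. Introduction

A mechanical system confined by rigid walls is a basic instance of the geometric hybrid dynamical systems of Jirwankar, Ochoa, and Sanfelice [1]. It flows on the tangent bundle of a manifold and jumps at impacts. As in their billiard on the Möbius band, the natural Lyapunov function is the total energy. The energy certifies stability when the potential has a strict local minimum on the admissible set, which is the Lagrange–Dirichlet theorem. The question studied here is whether a rest state can be stable when this certificate fails.

### A. On Walls and Degenerate Equilibria

Linearization does not answer the question. The potential may be degenerate or nonsmooth, and several walls may meet at a corner or a cusp. Impacts may accumulate, and motions need not be unique or depend continuously on the initial state. Curved walls can also focus trajectories, so they might trap a particle that has enough energy to leave.

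### B. Existing Converse Theorems

Without walls, the problem goes back to Lyapunov [2] and appears in Arnold's list [3]. Palamodov [4] outlined a proof for non-minima of analytic potentials. See [5] on its incompleteness and [6] for an announced completion. Non-strict minima were treated in special cases in [5], [7], [8].

Recently, Yuan [9] proved instability at every non-minimum critical point of an analytic potential in Euclidean space. The preprint [10] proves the full converse for smooth metrics and $C^{1,1}$ potentials that are locally definable in a polynomially bounded o-minimal structure. These results concern ordinary differential equations.

For a unilateral constraint, [11] proves instability when a simplified potential already rules out a minimum. Attractivity conditions for systems with impacts and friction are given in [12]. No general converse for systems with impacts appears to have been published.

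### C. Contributions

The following results hold for analytic metrics, closed subanalytic constraints, locally Lipschitz subanalytic potentials, and frictionless impacts that do not increase the energy.

1) For undamped systems whose motions exist and can be continued, stability is equivalent to strict local minimality (Theorem 3.5).

2) A motion whose energy lies $\eta$ below the potential at a point stays near that point for a time $O(\eta^{-2})$ at most, with or without viscous damping (Theorem 4.1).

3) At a non-strict minimizer of an undamped system, there are arbitrarily close states from which no motion stays in a fixed neighborhood (Theorem 5.1).

Items 2 and 3 need no existence or uniqueness of motions and no constraint qualification.

*Relation with previous work:* Testing the momentum against an expanding vector field is the method of Chetaev and Palamodov [4]. The field used here is built from Parusiński's Lipschitz stratifications, through a sum over scales suggested by interpolation theory [13]. Formal series in instability proofs go back to Kozlov [14], and the non-accumulation of their exponents resembles [15]. The limit of slow motions along the minimizers follows [8], [16].

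The proofs do not rely on [6], [9], [10] and have not been compared with theirs in detail. No novelty is claimed for smooth systems without walls, where [10] allows more general metrics and structures.

*Organization:* Section II collects preliminaries. Section III gives the model and the main theorem. Sections IV and V prove the two instability results. Two geometric proofs are deferred to the Appendix.

## II. Preliminaries

### A. Notation

The closed Euclidean unit ball is $\mathbb B$. For a scalar or vector $h$, let $\ell(h):=-h\log|h|$, with $\ell(0):=0$. The directional derivative of $U$ is $U'(x;\xi)$, and $\operatorname{Lip}W$ is the Lipschitz constant of $W$. The letter $K$ denotes a constant that may change from line to line.

### B. Subanalytic geometry

"Definable" means globally subanalytic. The standard properties of definable sets are used freely: stratification, dimension, definable choice, and uniform finiteness [17].

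An *arc* is the germ at $t=0^+$ of a bounded definable map. It has a convergent Puiseux expansion, whose first exponent is its order, written $\operatorname{ord}$. Statements about arcs are meant for small $t>0$. Three further facts are needed.

**(F1)** Only finitely many orders occur in a definable family of arcs [17].

**(F2)** Given a bounded definable set $Y$ and finitely many linear forms $w$, the set $Y$ is covered by the images of finitely many analytic maps $\psi$ on closed cubes $[-1,1]^k$ such that:

- whether $\psi(z)\in Y$ depends only on the signs ($-$, $0$, $+$) of the coordinates of $z$;
- each $w\circ\psi$ is identically zero, or is a monomial times a nowhere-zero analytic function.

This is rectilinearization, followed by reduction of the coordinates and the forms to normal crossings [18, Thm. 0.2, Cor. 4.9].

**(F3)** Let $\mathbb F$ be the field of formal series $\sum c_kt^{\beta_k}$ with real coefficients and rational exponents $\beta_k\to\infty$, ordered so that $t$ is a positive infinitesimal. Both $\mathbb F$ and its subfield of convergent Puiseux series are real closed and closed under restricted analytic functions. By [19, Sec. 2], the reals and these two fields form a chain of elementary extensions.

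Thus a definable set $Y$ has an extension $Y(\mathbb F)$ with the same first-order properties. Each point of $Y(\mathbb F)$ of nonnegative order is approximated to any order by arcs in $Y$. Indeed, the existence of a point of $Y$ within $t^M$ of a given truncation is a first-order statement.

### C. Lipschitz stratifications

Let $X\subset\mathbb R^m$ be a closed cube centered at the origin. Consider closed definable sets $\varnothing\ne X^0\subset\dots\subset X^m=X$, where $X^0$ is finite and each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$-submanifold. The components of these manifolds are the *strata*.

Let $T_x$ be the tangent space of the stratum through $x$. Let $\Pi_x$ and $\Pi_x^\perp$ be the orthogonal projections onto $T_x$ and $T_x^\perp$. A field $W$ is *tangent* if $W(x)\in T_x$ on its domain. Put $\delta_j:=\operatorname{dist}(\cdot,X^j)$ and $\delta_{-1}:=\infty$, and write $\delta(x):=\delta_{j-1}(x)$ for $x\in X^j\setminus X^{j-1}$.

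**Theorem 2.1** (Parusiński [20], [21, Prop. 1.5]). *Given finitely many definable subsets of $X$, there is a stratification as above for which each of them is a union of strata and the following holds. If $j\ge1$ and $X^{j-1}\subset A\subset X^j$, every Lipschitz tangent field $W$ on $A$ extends to a tangent field on $X$ with Lipschitz constant at most $K\operatorname{Lip}W$. Here $K$ depends only on the stratification.*

This is called a *Lipschitz stratification compatible with* the given sets. The next lemma is proved in Appendix B.

**Lemma 2.2.** *For each Lipschitz stratification there is $K$ such that, for all $q\in X^j\setminus X^{j-1}$:*

(i) *Each $\xi\in T_q$ is the value at $q$ of a tangent field $W_{q,\xi}$ on $X$ with $\operatorname{Lip}W_{q,\xi}\le K|\xi|/\delta(q)$. This field depends definably on $(q,\xi)$.*

(ii) *$\|\Pi_p-\Pi_q\|\le K|p-q|/\delta(q)$ for all $p\in X^j\setminus X^{j-1}$.*

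(iii) *There is a set $\Sigma(q)$ of at most $K$ vectors, depending definably on $q$, such that for each $p\in X^j$ with $|p-q|\le\delta(q)/K$, some $\sigma\in\Sigma(q)$ satisfies*
$$|\sigma|\le3|p-q|,\qquad|\Pi_q^\perp(p-q)-\sigma|\le K|p-q|^2/\delta(q).$$

**Lemma 2.3** (Transport along an arc). *For each arc $q$ in $X$, there is a definable family of tangent fields $W_t$ with $W_t(q(t))=t\dot q(t)$ and $\operatorname{Lip}W_t$ bounded for small $t$. If $q$ lies in $X^j\setminus X^{j-1}$ and $q'$ is an arc in $X^{j-1}$ with $|q-q'|\le3\delta(q)$, the bound depends only on $q'$ and $s:=\operatorname{ord}(q-q')$.*

*Proof.* Use induction on $j$, with $W_t=0$ for $j=0$. Let $W_t'$ be the family for $q'$. The vector $\xi:=t\dot q-W_t'(q)$ lies in $T_q$, and
$$|\xi|\le|t(\dot q-\dot q')|+\operatorname{Lip}W_t'\,|q-q'|\le3(s+1+\operatorname{Lip}W_t')\,\delta(q).$$
Take $W_t:=W_t'+W_{q,\xi}$. ∎

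## III. Mechanical Systems with Impacts

**Assumption 3.1** (Standing). The pair $(Q,g)$ is a real-analytic Riemannian manifold. The set $S\subset Q$ is closed and subanalytic. The potential $U:Q\to\mathbb R$ is locally Lipschitz and subanalytic.

Vectors and covectors are identified through $g$. Let $\partial U$ be the Clarke subdifferential and $N_S$ the Clarke normal cone. Damping is a force $f$ satisfying
$$|f|^2\le-b\,g(f,v)\tag{1}$$
for a constant $b\ge0$. This covers all positive semidefinite viscous damping of norm at most $b$. The undamped case is $b=0$.

In the framework of [1], the model is the following hybrid system with state $(y,v)\in\mathrm TQ$:
$$\mathcal H:\ \begin{cases}\dot y=v,\quad\nabla_vv\in f-\partial U(y)&y\in S\\ y^+=y,\quad v-v^+\in N_S(y),\quad|v^+|\le|v|&y\in\partial S.\end{cases}\tag{2}$$
A specific impact law restricts the jump set and the jump map. Hybrid solutions end at Zeno times and do not describe persistent contact, so they are completed in the sense of Moreau [22].

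**Definition 3.2** (Motion). A motion is a locally Lipschitz curve $y$ in $S$, defined on an interval starting at $0$, whose velocity $v$ is right-continuous, has locally bounded variation, and satisfies
$$\nabla v=(f-p)\,dt-n\,d\mu,\qquad dE\le g(f,v)\,dt.\tag{3}$$
Here $E:=\frac12|v|^2+U(y)$, and $\nabla v$ is the measure given in charts by $dv+\Gamma(v,v)\,dt$, with $\Gamma$ the Christoffel symbols. The measure $\mu$ is nonnegative, $p(t)\in\partial U(y(t))$, $n(t)\in N_S(y(t))$, and $f$ satisfies (1).

A state $(y,v)$ is *admissible* if $y\in S$ and $v$ belongs to the tangent cone of $S$ at $y$. Fix $y^*\in S$ and the rest state $x^*:=(y^*,0)$. Let $\mathcal F$ be any set of motions, such as those obeying a chosen impact law.

**Definition 3.3** (Stability). The state $x^*$ is

1) *Lyapunov stable for $\mathcal F$* if, for each neighborhood $\mathcal O$ of $x^*$, all motions in $\mathcal F$ that start close enough to $x^*$ remain in $\mathcal O$;

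2) *weakly stable* if, for each such $\mathcal O$, every admissible state close enough to $x^*$ starts at least one motion on $[0,\infty)$ that remains in $\mathcal O$.

**Assumption 3.4** (Existence). There is a neighborhood of $x^*$ in which every admissible state starts a motion in $\mathcal F$ that either leaves this neighborhood or is defined on $[0,\infty)$.

This holds for the set of all motions when $S=Q$, by the existence theory for differential inclusions. By [23], it also holds for every restitution coefficient in $[0,1]$ when $U$ is analytic and $S$ is given by analytic inequalities with independent active differentials.

**Theorem 3.5** (Converse Lagrange–Dirichlet theorem with impacts). *Let $b=0$, and suppose Assumptions 3.1 and 3.4 hold. The following are equivalent:*

(a) *$y^*$ is a strict local minimizer of $U|_S$;*

(b) *$x^*$ is Lyapunov stable for $\mathcal F$;*

(c) *$x^*$ is weakly stable.*

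*The implications (a)⇒(b) and (c)⇒(a) hold without Assumption 3.4.*

*Proof.* Normalize $U(y^*)=0$. Under (a), $U$ has a positive lower bound on the part of $S$ in the boundary of any small coordinate ball around $y^*$. A motion of small energy cannot reach that boundary, and inside the ball $|v|^2\le2E(0)$. This gives (b). Assumption 3.4 gives (b)⇒(c).

Suppose (a) fails. If $y^*$ is not a local minimizer, Theorem 4.1, applied to nearby rest states with $U<0$, contradicts (c). If $y^*$ is a non-strict local minimizer, Theorem 5.1 contradicts (c). ∎

**Example 3.6** (Billiard on the Möbius band). Take the table of [1] with any analytic potential and any restitution coefficient in $[0,1]$, without damping or position resets. Assumption 3.4 holds, so Theorem 3.5 classifies all rest states. These include degenerate ones on the rim at which the contact force vanishes. ▲

**Remark 3.7** (Role of the hypotheses). Smooth walls are not enough. Let $U=y_2$ and $S=\{y_2\ge e^{-1/y_1^2}\cos(1/y_1)\}$, as in the classical Painlevé–Wintner example. The crests of the wall make the origin stable, although it is not a minimizer.

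Damping must be excluded, since the rest states of a damped free particle are stable non-strict minimizers.

Continuation past Zeno times is also needed. For a partially elastic ball on an inclined plane, hybrid solutions starting near a rest state on the plane flow only for a short total time. That state is therefore stable for the hybrid solutions, although the ball slides away afterwards. ◆

The proofs use the equation of motion only through the following form of the principle of virtual work. From now on, $U(y^*)=0$.

**Lemma 3.8** (Virtual work). *An arbitrarily small neighborhood of $y^*$ in $S$ can be identified with a compact definable set $S_0\subset\mathbb B\subset\mathbb R^d$, with $y^*=0$ and speeds preserved, so that:*

(i) *$U$ extends to a Lipschitz definable function on $\mathbb R^d$;*

(ii) *$S_0$ has a finite partition $\mathcal Y$ into definable $C^1$-manifolds, on each of which $U$ is $C^1$ and has constant sign;*

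(iii) *every motion $x(t)$ in $S_0$ and every continuous $\xi(t)\in T_{x(t)}\mathcal Y$ satisfy*
$$\langle\xi,dv\rangle=\big(\langle f,\xi\rangle-U'(x;\xi)\big)\,dt.\tag{4}$$

*Here $T_x\mathcal Y$ is the tangent space of the piece through $x$.*

*Proof.* By the Janet–Cartan theorem [24], a neighborhood of $y^*$ has an analytic isometric embedding in some $\mathbb R^d$. Let $S_0$ be the image of the part of $S$ in a small closed coordinate ball. McShane's extension formula gives (i).

Apply the projection formula [25, Prop. 4, Lem. 8] in a chart to $U$ and to the indicator function of $S$. After a common refinement, it gives a partition as in (ii) such that $g(p,\xi)=U'(x;\xi)$ and $g(n,\xi)=0$ for all $p\in\partial U(x)$, $n\in N_S(x)$, and $\xi\in T_x\mathcal Y$. Since $dv-\nabla v$ is normal to $Q$, (3) gives (4). ∎

## IV. Instability in the Absence of a Minimum

**Theorem 4.1** (Escape at lower energy). *Suppose Assumption 3.1 holds, and let $b\ge0$ and $y^*\in S$. There are a neighborhood $\mathcal O$ of $y^*$ and a constant $K$ such that every motion $y:[0,T]\to\mathcal O$ with $E(0)\le U(y^*)-\eta$, $\eta>0$, satisfies $T\le K/\eta^2$.*

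The proof needs a field along which the reactions do no work and $|U|$ grows faster than distances contract. The next result, proved in Appendix A, supplies it.

**Theorem 4.2** (Logarithmic field). *Let $\pi$ be the last coordinate of $\mathbb R^m$. Every Lipschitz stratification of $X$ compatible with $\{\pi=0\}$ has a tangent field $\hat\zeta$ such that, for all $x,x'\in X$ and $h=x'-x$,*
$$|\hat\zeta(x')-\hat\zeta(x)|\le K(|h|+|\ell(h)|),\tag{5}$$
$$\langle\hat\zeta(x')-\hat\zeta(x),h\rangle\ge-K|h|^2,\tag{6}$$
$$|\pi(\hat\zeta(x))-\ell(\pi(x))|\le K|\pi(x)|.\tag{7}$$

*Proof of Theorem 4.1.* Work in the setting of Lemma 3.8.

*Step 1. The field.* Put $w:=U|U|$. Stratify a large cube in $\mathbb R^{d+1}$ compatibly with $\{\pi=0\}$, the sets $Y\times\{0\}$ for $Y\in\mathcal Y$, and the graph of $w|_{S_0}$. Write $\hat\zeta(x,0)=(\zeta(x),0)$. Then $\zeta$ is continuous, tangent to $\mathcal Y$, and satisfies (6).

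Let $x\in S_0$ with $U(x)\ne0$, and write $\hat\zeta(x,w(x))=(\xi,\sigma)$. This vector is tangent to a curve in the graph of $w$. Hence, by (7),
$$2|U|\,U'(x;\xi)=\sigma=2|U|\,\ell(U)+O(U^2).$$
By (5), $|\xi-\zeta(x)|=O(|U|)$. Since $U$ is Lipschitz,
$$U'(x;\zeta(x))=\ell(U(x))+O(|U(x)|).\tag{8}$$

*Step 2. A virial inequality.* Along a motion, put $z(t):=\zeta(x(t))$ and $J:=\langle z,v\rangle$. Since $z$ need not be differentiable, use the forward difference quotient $\Delta_\tau$. For a test function $\phi\ge0$ on $(0,T)$, summation by parts and (6) give
$$\int\phi\Big\langle z,\frac{x(t+\tau)-2x(t)+x(t-\tau)}{\tau^2}\Big\rangle dt\le K\!\int\phi\,|\Delta_\tau x|^2dt-\int\Delta_\tau\phi\,\langle z(t+\tau),\Delta_\tau x\rangle\,dt.$$
The second difference quotient is the convolution of $dv$ with an approximate identity, and $z$ is continuous. Letting $\tau\to0$ and using (4) gives, in the sense of distributions,
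$$\dot J\ge-U'(x;z)-K|v|^2-K|f|.\tag{9}$$

*Step 3. The time bound.* The energy inequality gives $-U\ge\eta+\frac12|v|^2$. By (8) and (9),
$$\dot J\ge|U|\big(\log(1/|U|)-K_1\big)-K|f|$$
for a constant $K_1\ge0$. Choose $\mathcal O$ so that $|U|\le e^{-K_1-1}$ on it. Then $\eta\le1$, $|J|\le K$, and $\dot J\ge\eta-K|f|$. By (1) and (3), $\int_0^T|f|^2dt\le b$. Therefore $\eta T\le K(1+\sqrt{bT})$, which gives $T\le K/\eta^2$. ∎

## V. Instability of Non-strict Minima

**Theorem 5.1** (Escape along the minimizers). *Suppose Assumption 3.1 holds, $b=0$, and $y^*$ is a non-strict local minimizer of $U|_S$. There are a neighborhood $\mathcal O$ of $y^*$, admissible states $(y_i,v_i)\to(y^*,0)$, and times $T_i<\infty$ such that no motion from $(y_i,v_i)$ stays in $\mathcal O$ throughout $[0,T_i]$.*

Use Lemma 3.8 with $U\ge0$ on $S_0$. The origin is a non-isolated point of the compact definable set $Z:=\{x\in S_0:U(x)=0\}$.

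A slow particle stays close to $Z$, but it can be turned back if its energy passes into transverse oscillations. The proof finds a path in $Z$ along which the centrifugal force presses the particle against the edge of $Z$. It then shows that suitably launched motions follow this path.

### A. A Formal Gliding Motion

For $\lambda\ge0$, define
$$\mathcal N_\lambda:=\Big\{(a,\nu)\in Z\times\mathbb R^d:\ \langle\nu,z-a\rangle\ge-\tfrac\lambda2|z-a|^2\ \ \forall z\in Z\Big\}.$$
For such a pair, $\nu$ is orthogonal at $a$ to every manifold contained in $Z$. Let $L:=t^2\,d^2/dt^2$, so that $Lt^\beta=\beta(\beta-1)t^\beta$.

**Proposition 5.2.** *There are a real number $\Lambda$ and a series $\hat a=c_0t+o(t)\in\mathbb F^d$, with $|c_0|=1$, such that $(\hat a,L\hat a)\in\mathcal N_\Lambda(\mathbb F)$.*

*Proof. Step 1. Successive approximation.* We construct rationals $1=\beta_0<\beta_1<\cdots$ and vectors $c_k$. Write
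$$\lambda_k:=\beta_k(\beta_k-1),\qquad p_k:=\sum_{i\le k}c_it^{\beta_i},\qquad P_k:=(p_k,Lp_k).$$
The construction will ensure that
$$\beta_{k+1}:=\operatorname{ord}\operatorname{dist}(P_k,\mathcal N_{\lambda_k})>\beta_k.\tag{10}$$
Curve selection gives an arc $c_0t+o(t)$ in $Z$ with $|c_0|=1$. Since $Z\times\{0\}\subset\mathcal N_0$, (10) holds for $k=0$.

Suppose (10) holds for $k$. If $\beta_{k+1}=\infty$, take $\hat a=p_k$ and stop. Otherwise put $\beta:=\beta_{k+1}$ and $\lambda:=\lambda_{k+1}>\lambda_k$, and choose an arc $(a,\nu)=P_k+O(t^\beta)$ in $\mathcal N_{\lambda_k}$.

Let $a'$ be an arc of nearest points of $Z$ to $p_k-Lp_k/\lambda$, and put $\nu':=Lp_k+\lambda(a'-p_k)$. The nearest-point property says exactly that $(a',\nu')\in\mathcal N_\lambda$. Adding the defining inequalities of the two pairs gives
$$\langle\nu'-\nu,a'-a\rangle\le\tfrac12(\lambda+\lambda_k)|a'-a|^2.$$
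Since $\nu'-\nu=\lambda(a'-a)+O(t^\beta)$ and $\lambda>\lambda_k$, it follows that $a'-a=O(t^\beta)$. Define $c_{k+1}$, possibly zero, by $a'=p_k+c_{k+1}t^\beta+o(t^\beta)$. Then $(a',\nu')=P_{k+1}+o(t^\beta)$, which is (10) for $k+1$.

*Step 2. Isotropy.* Let $\mathcal N$ be the closure of $\{|\nu|\le1\}\cap\bigcup_\lambda\mathcal N_\lambda$. We claim that the symplectic form
$$\Omega\big((a,\nu),(a',\nu')\big):=\langle a,\nu'\rangle-\langle a',\nu\rangle$$
vanishes on every definable $C^1$-manifold contained in $\mathcal N$.

Take a Lipschitz stratification compatible with $Z$. For every continuous tangent field $W$, the identity $\langle\nu,W(a)\rangle=0$ holds on each $\mathcal N_\lambda$, and hence on $\mathcal N$. By Lemma 2.2(i), $\nu\perp T_a$ on $\mathcal N$.

On a dense open part of the given manifold, the manifold is smooth and $a$ stays locally in one stratum. There $\langle\nu,da\rangle=0$, so its exterior derivative vanishes. The claim follows by continuity.

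*Step 3. The exponents tend to infinity.* Suppose instead that $\beta_k\uparrow\beta^*<\infty$. Infinitely many $c_k$ are nonzero, since otherwise $P_k$ is eventually constant and (10) contradicts (F1).

Take a Lipschitz stratification of a large cube in $\mathbb R^{2d}$ compatible with $\mathcal N$. Let $j$ be the least index such that $\operatorname{ord}\delta_j(P_k)\ge\beta_{k+1}$ for all $k$.

If $j\ge1$, then $s:=\operatorname{ord}\delta_{j-1}(P_k)<\beta_{k+1}$ for some $k$. This order is the same for all larger $k$, because $P_l-P_k=O(t^{\beta_{k+1}})$ for $l>k$. Fix such a $k$ with $2\beta_{k+1}-s>\beta^*$. If $j=0$, fix any $k$.

Let $q$ be an arc of nearest points of $X^j$ to $P_k$. It avoids $X^{j-1}$, and $\operatorname{ord}\delta(q)=s$ when $j\ge1$. Write $\Pi_q^\perp=\Pi^0+O(t^\gamma)$, with $\Pi^0$ constant and $\gamma>0$.

There is an arc $q'$ in $\mathcal N$ with $|q'-q|=o(\delta(q))$. By Lemma 2.2(i), unit vectors of $T_q$ are within $o(1)$ of $T_{q'}$. Step 2 therefore shows that $\Omega$ vanishes on $\ker\Pi^0$.

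For $l>k$, apply Lemma 2.2(iii) to a nearest point of $X^j$ to $P_l$. By the choice of $k$,
$$\Pi_q^\perp(P_l-q)=\sigma_l+o(t^{\beta_l}),$$
where $\sigma_l$ is one of the finitely many arcs that make up $\Sigma(q)$. Choose $k'>k$ with $\beta_{k'}+\gamma>\beta^*$. For $l>k'$ we obtain
$$\sum_{i=k'+1}^{l}\Pi^0(c_i,\lambda_ic_i)\,t^{\beta_i}=\sigma_l-\Pi_q^\perp(P_{k'}-q)+o(t^{\beta_l}).$$

The arcs $\sigma_l-\Pi_q^\perp(P_{k'}-q)$ form a finite set of Puiseux series, so only finitely many exponents below $\beta^*$ occur in them. Comparing coefficients of $t^{\beta_l}$ gives $(c_l,\lambda_lc_l)\in\ker\Pi^0$ for all large $l$. Hence, for large $i\ne l$,
$$0=\Omega\big((c_i,\lambda_ic_i),(c_l,\lambda_lc_l)\big)=(\lambda_l-\lambda_i)\langle c_i,c_l\rangle.$$
This produces infinitely many pairwise orthogonal nonzero vectors in $\mathbb R^d$, a contradiction.

*Step 4. The limit.* Now $\hat a:=\sum c_kt^{\beta_k}$ belongs to $\mathbb F^d$, and to the closed set $Z(\mathbb F)$. Given $z\in Z(\mathbb F)\setminus\{\hat a\}$, choose $k$ with $\beta_{k+1}>2\operatorname{ord}(z-\hat a)$. By (10),
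$$R(z):=-\langle L\hat a,z-\hat a\rangle/|z-\hat a|^2\le\lambda_k/2+1.$$
So every value of $R$ lies below some real number, and thus below $1/t$. Since $R$ is definable over $\mathbb F$, it has a supremum in $\mathbb F$. Some value is within $1$ of this supremum, so the supremum also lies below a real number $\Lambda/2$. ∎

### B. A Moving Frame

The series $\hat a$ may diverge, so it is replaced by an arc that agrees with it to order $M$. The key point is that only one constant below grows with $M$, and only linearly.

**Proposition 5.3.** *There is $K$ with the following property. For every integer $M\ge2$, there are $t_0>0$, an arc $(a,\nu)$ in $\mathcal N_\Lambda$, and a locally Lipschitz map $\theta:(0,t_0]\times2\mathbb B\to\mathbb R^d$ with $\theta(t,0)=0$, such that on $(0,t_0]$:*

(i) *$a=c_0t+o(t)$ and $|La-\nu|\le t^M$;*

(ii) *$|\partial_h\theta|\le K$ and $|t\,\partial_t\theta(t,h)|\le KM(|h|+t^M)$ almost everywhere;*

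(iii) *for $x\in S_0$ and $h=x-a(t)$, the vector $W:=t\dot a+\theta(t,h)$ lies in $T_x\mathcal Y$, and*
$$|U'(x;W)|\le KU(x),\qquad|\langle t\dot\nu,h\rangle+\langle\nu,\theta\rangle|\le K\big(|\langle\nu,h\rangle|+|h|^2\big).$$

*Proof. Step 1. Construction.* Define
$$\Phi(a,\nu,x):=\big(a,\nu,x,U(x),\langle\nu,x-a\rangle\big).$$
Take a cube containing $\Phi((3\mathbb B)^3)$. Choose a Lipschitz stratification of it compatible with the last two coordinate hyperplanes and with all sets $\Phi(Y\times3\mathbb B\times Y')$, where $Y,Y'\in\mathcal Y$.

The nonconstant point $\hat u:=\Phi(\hat a,L\hat a,\hat a)$ lies in $(X^j\setminus X^{j-1})(\mathbb F)$ for some $j\ge1$. Let $s:=\operatorname{ord}\delta(\hat u)$. By (F3), fix an arc $u'$ in $X^{j-1}$ with $|\hat u-u'|\le2\delta(\hat u)$. None of these choices depends on $M$.

By (F3) again, choose an arc $(a,\nu)$ in $\mathcal N_\Lambda$ that agrees with $(\hat a,L\hat a)$ beyond order $\max\{M,s\}$ and for which $u:=\Phi(a,\nu,a)$ lies in $X^j$. Then (i) holds, $|u-u'|\le3\delta(u)$, and $\operatorname{ord}(u-u')=s$.

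Lemma 2.3 gives tangent fields $\widehat W_t$ with $\widehat W_t(u)=t\dot u$ and a Lipschitz bound independent of $M$. Write
$$\widehat W_t\big(\Phi(a,\nu,a+h)\big)=(\alpha,\alpha',W,r_1,r_2),\qquad\theta(t,h):=W-t\dot a.$$
The map $\theta$ is definable, $K$-Lipschitz in $h$, and zero at $h=0$.

*Step 2. Proof of (iii).* Let $a\in Y$ and $x\in Y'$. Tangency to $\Phi(Y\times3\mathbb B\times Y')$ gives $\alpha\in T_a\mathcal Y$, $W\in T_x\mathcal Y$, and
$$r_1=U'(x;W),\qquad r_2=\langle\alpha',h\rangle+\langle\nu,W-\alpha\rangle.$$
Each of the last two components of $\widehat W_t$ vanishes on its coordinate hyperplane. Hence $|r_1|\le KU(x)$ and $|r_2|\le K|\langle\nu,h\rangle|$.

Since $Y\subset Z$, the vector $\nu$ is orthogonal to both $\alpha$ and $\dot a$. Also $\alpha'=t\dot\nu+O(|h|)$. Substituting in $r_2$ proves (iii).

*Step 3. Proof of (ii).* Consider the definable set of pairs $(t,h)$ such that $\theta(\cdot,h)$ is discontinuous at $t$. It has finitely many points over each $h$, so its dimension is at most $d$. Its fiber over each $t$ is open, by the uniform Lipschitz bound in $h$. So only finitely many $t$ occur, and $\theta$ is continuous for small $t$.

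Every arc $\varphi$ satisfies $|t\dot\varphi|\le(M+1)|\varphi|+t^M$. Let $h(t)$ be an arc whose graph lies in the open set where $\theta$ is $C^1$. Applying this estimate to $h(t)$ and to $\theta(t,h(t))$ gives
$$|t\,\partial_t\theta|\le\Big|t\frac d{dt}\theta(t,h(t))\Big|+K|t\dot h|\le K'M(|h|+t^M),$$
where $K'$ depends on neither the arc nor $M$. By definable choice, the same bound holds at all $C^1$ points with $t$ small.

For almost every $h$, the point $(t,h)$ is a $C^1$ point for all but finitely many $t$. Integrating in $t$ and using continuity shows that $\theta$ is locally Lipschitz and satisfies (ii). ∎

### C. Proof of Theorem 5.1

Take the data of Proposition 5.3, with $M$ to be chosen. Below, $K$ and all implied constants are independent of $M$.

Fix $t_1\in(0,t_0)$ and $\varepsilon>0$. Consider any motion in $S_0$ from the admissible state $(a(t_1),\varepsilon\dot a(t_1))$. Rescale time so that it starts at $t_1$ with velocity $\dot a(t_1)$. It becomes a motion $x(t)$ for the potential $U_\varepsilon:=U/\varepsilon^2$, with nonincreasing energy $E=\frac12|v|^2+U_\varepsilon$. Put
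$$h:=x-a,\qquad V:=\dot a+\theta(t,h)/t,\qquad w:=v-V,\qquad\psi:=\langle\nu,h\rangle.$$

If $x\in Z$, then $\psi+\Lambda|h|^2\ge|\psi|$, since $(a,\nu)\in\mathcal N_\Lambda$. Along the motion $U(x)\le K\varepsilon^2$, so $\operatorname{dist}(x,Z)\to0$ uniformly as $\varepsilon\to0$. Hence there is a constant $\rho=\rho(\varepsilon)\ge0$, tending to zero with $\varepsilon$, such that $\psi+\Lambda|h|^2+\rho\ge|\psi|$ along every such motion.

Define the relative energy
$$\mathcal E:=\tfrac12|w|^2+U_\varepsilon+\frac{\psi+(\Lambda+M)|h|^2+\rho}{t^2}\ \ge\ \tfrac12|w|^2+U_\varepsilon+\frac{|\psi|+M|h|^2}{t^2}.\tag{11}$$

The function $V$ is Lipschitz in $t$ and tangent to $\mathcal Y$. Moreover, $\frac12|w|^2+U_\varepsilon=E-\langle V,v\rangle+\frac12|V|^2$. Thus (4) and $dE\le0$ give, as measures and across all impacts,
$$d\big(\tfrac12|w|^2+U_\varepsilon\big)\le\big(-\langle\dot V,w\rangle+KU_\varepsilon/t\big)\,dt.$$
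Since $\dot h=w+\theta/t$, Proposition 5.3 gives
$$\dot V=\frac{\nu}{t^2}+O\Big(\frac{|w|}t+\frac{M(|h|+t^M)}{t^2}\Big),\qquad\dot\psi=\langle\nu,w\rangle+O\Big(\frac{|\psi|+|h|^2}t\Big).$$

The two terms $\langle\nu,w\rangle/t^2$ cancel in $d\mathcal E$. By (11), $M|h||w|/t\le\sqrt M\,\mathcal E$. Therefore
$$t\,d\mathcal E\le K\Big(\mathcal E+\frac{M|h||w|}t+Mt^{M-1}|w|\Big)dt\le\big(K_2\sqrt M\,\mathcal E+M^2t^{2M-2}\big)\,dt,$$
with $K_2$ independent of $M$.

Fix $M$ so large that $\kappa:=K_2\sqrt M\le2M-3$. Since $\mathcal E(t_1)=\rho/t_1^2$, Grönwall's inequality yields
$$M|h(t)|^2/t^2\le\mathcal E(t)\le(t/t_1)^\kappa\rho/t_1^2+M^2t^{2M-2}.$$

Reduce $t_0$, independently of $t_1$ and $\varepsilon$, so that $Mt_0^{2M-2}<1/16$ and $|a(t_0)|\ge3t_0/4$. For each $t_1\in(0,t_0)$ and all sufficiently small $\varepsilon$, any such motion defined up to $t_0$ then has $|x(t_0)|\ge t_0/2$.

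Choose $\mathcal O$ with $\mathcal O\cap S\subset S_0\cap\{|x|<t_0/2\}$. Letting $t_1\to0$, with $\varepsilon\to0$ chosen accordingly, gives the required states, with times $T_i=(t_0-t_1)/\varepsilon$. ∎

## VI. Conclusion

For undamped systems with an analytic metric, subanalytic data, and frictionless impacts, the energy certifies every stable rest state, provided motions exist and can be continued. Neither the shape of the walls nor the impact law can stabilize any other rest state.

Three matters are not settled here: (i) existence of motions for an arbitrary closed subanalytic set, which is why Assumption 3.4 is needed; (ii) metrics that are only smooth; and (iii) non-strict minimizers under partial damping.

## Appendix A: Proof of Theorem 4.2

Rescaling changes $\ell$ only by a linear term, so assume $\operatorname{diam}X\le1$. All constants depend only on the stratification. A tangent field is called *controlled* if its Lipschitz constant is bounded by such a constant.

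*Step 1. Finite sets.* Any $m+2$ or fewer points $x_i\in X$ admit vectors $\omega_i\in T_{x_i}$ with
$$\omega_i-\omega_l=\ell(x_i-x_l)+O(|x_i-x_l|),\qquad\pi(\omega_i)=\ell(\pi(x_i))+O(|\pi(x_i)|).\tag{12}$$

To see this, apply (F2) to the product $Y$ of their strata. As linear forms, take the coordinates of all differences $x_i-x_l$ and all $\pi(x_i)$. Write $(x_i)_i=\psi(z)$, and let $(\omega_i)_i$ be the image under $d\psi_z$ of the vector $(\ell(z_k))_k$.

A small displacement along this vector preserves the signs of the $z_k$, so $(\omega_i)_i$ is tangent to $Y$. If $w\circ\psi=z^\alpha u(z)$ is nonzero at $z$, its derivative along the vector is
$$w\cdot\Big(-\sum_k\alpha_k\log|z_k|+O(1)\Big)=\ell(w)+O(|w|).$$
If $w\circ\psi$ vanishes at $z$, so does this derivative. Finally, $(\ell(h_k))_k=\ell(h)+O(|h|)$ for every vector $h$. Only finitely many maps $\psi$ occur, so the constants are uniform.

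*Step 2. A reference field.* For each scale $r\in\{1,e^{-1},e^{-2},\dots\}$, take a maximal $r$-separated set $\{c_\alpha\}\subset X$. Take a partition of unity $\{\chi_\alpha\}$ on $X$ with $\chi_\alpha$ supported in $c_\alpha+2r\mathbb B$ and $\operatorname{Lip}\chi_\alpha\le K/r$. Let $q_\alpha$ be a nearest point to $c_\alpha$ in the smallest $X^j$ that comes within $4r$ of $c_\alpha$. Define
$$u_r(x):=\sum_\alpha\chi_\alpha(x)\,\Pi^\perp_{q_\alpha}(x-q_\alpha),\qquad\zeta_0:=\sum_ru_r.$$
Then $|u_r|\le Kr$ and $\operatorname{Lip}u_r\le K$.

Fix $x$, a nearest point $q_j$ to $x$ in each $X^j$, and a large constant $K_0$. For a scale $r$, let $j$ be least with $\delta_j(x)\le r$, and put $q(r):=q_j$. Call $r$ *good* if $\delta_{j-1}(x)\ge K_0r$. The number of scales that are not good is bounded.

Let $r$ be good and $q=q(r)$. If $\chi_\alpha$ is nonzero somewhere on $x+r\mathbb B$, then $q_\alpha\in X^j\setminus X^{j-1}$ and $|q_\alpha-q|\le8r$. On that ball,
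$$u_r(x')-\Pi_q^\perp(x'-q)=\sum_\alpha\chi_\alpha(x')\big[(\Pi^\perp_{q_\alpha}-\Pi_q^\perp)(x'-q_\alpha)+\Pi_q^\perp(q-q_\alpha)\big].$$
By Lemma 2.2(ii) and (iii), this map has Lipschitz constant at most
$$K\Big(\frac r{\delta(q)}+\sum_{\sigma\in\Sigma(q),\ |\sigma|\le24r}\frac{|\sigma|}r\Big).$$
At most $m+1$ points $q$ occur, and for each of them these terms form boundedly many geometric series. So their sum over all good scales is bounded.

Let $h=x'-x$. The scales below $|h|$ and the scales that are not good contribute $O(|h|)$. Hence
$$\zeta_0(x')-\zeta_0(x)=\sum_{r\ge|h|,\ r\text{ good}}\Pi^\perp_{q(r)}h+O(|h|).\tag{13}$$
The sum has $\log(1/|h|)+O(1)$ terms, and each projection is positive semidefinite. Thus $\zeta_0$ satisfies (5) and (6).

Over the same scales, put $W:=-\sum_rW_{q(r),\,\Pi_{q(r)}h}$. This field is controlled, since $\operatorname{Lip}W\le K\sum_{r\ge|h|}|h|/r$. Also,
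$$\Big|W(x')+\sum_r\Pi_{q(r)}h\Big|\le K|h|\sum_r\frac r{\delta(q(r))}\le K|h|.$$
So, for each pair $x,x'$, some controlled field $W$ satisfies
$$\zeta_0(x')-\zeta_0(x)=\ell(x'-x)+W(x')+O(|x'-x|).\tag{14}$$
Properties (5), (6), and (14) persist when a Lipschitz map is added to $\zeta_0$.

*Step 3. Making the field tangent.* First subtract a Lipschitz map so that the field vanishes on the finite set $X^0$. Suppose inductively that $\zeta-\zeta_0$ is Lipschitz and $\zeta$ is tangent on $X^{j-1}$.

Let $x,x'\in X^j\setminus X^{j-1}$. Form a chain $x=x_0,x_1,\dots,x_k\in X^0$, where $x_{i+1}$ lies in a stratum of lower dimension than $x_i$ and $|x_i-x_{i+1}|=\delta(x_i)$. Apply Step 1 to the chain and $x'$, and put $e:=\zeta-\omega$ at these points. By (12) and (14), any two of them satisfy
$$e(z')-e(z)=W(z')+O(|z'-z|)\tag{15}$$
for some controlled $W$.

We have $e(x_k)=0$. If $e(x_{i+1})$ is the value at $x_{i+1}$ of a controlled field, then (15) gives
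$$e(x_i)=W(x_i)+\xi,\qquad W\text{ controlled},\quad|\xi|\le K\delta(x_i).\tag{16}$$
For $i\ge1$, the vector $e(x_i)$ is tangent, and hence so is $\xi$. Then $e(x_i)$ is the value of the controlled field $W+W_{x_i,\xi}$. By backward induction, (16) holds for $i=0$.

With this last $\xi$, (15) gives $e(x')=W'(x')+\xi+O(|x'-x|)$ for a controlled $W'$. Taking normal components,
$$\Pi_x^\perp\zeta(x)=\Pi_x^\perp\xi,\qquad\Pi_{x'}^\perp\zeta(x')=\Pi_{x'}^\perp\xi+O(|x'-x|).$$
By Lemma 2.2(ii), these differ by $O(|x'-x|)$. The first is also $O(\delta(x))$. Therefore $x\mapsto\Pi_x^\perp\zeta(x)$, which vanishes on $X^{j-1}$, is Lipschitz on $X^j$.

Subtracting a Lipschitz extension of this map makes $\zeta$ tangent on $X^j$. After $m$ steps we obtain a tangent field $\hat\zeta$ satisfying (5) and (6).

*Step 4. The last coordinate.* For $\hat\zeta$, the vector $e(x_0)$ is tangent as well. The chain argument then gives $\hat\zeta(x)=\omega_0+W(x)$ with $W$ controlled. Since $\pi\circ W$ vanishes on $\{\pi=0\}$, we have $|\pi(W(x))|\le K|\pi(x)|$. Together with (12), this proves (7). ∎

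## Appendix B: Proof of Lemma 2.2

For $j=0$, take $W_{q,\xi}=0$ and $\Sigma(q)=X^0-q$. Let $j\ge1$.

*(i) and (ii).* Apply Theorem 2.1 to the field equal to $\xi$ at $q$ and to zero on $X^{j-1}$. This gives the bound in (i). Evaluating the extension at $p$ gives $|\Pi_p^\perp\xi|\le K|\xi||p-q|/\delta(q)$. Since $\dim T_p=\dim T_q$, (ii) follows.

It remains to choose the extension definably. Let $W$ be a Lipschitz tangent field on a set $A$ with $X^{i-1}\subset A\subset X^i$. Let $\widetilde W$ be its componentwise McShane extension, and let $\overline W$ be an extension from Theorem 2.1. On $X^i$,
$$\Pi\widetilde W=\overline W+\Pi(\widetilde W-\overline W),\qquad|\widetilde W-\overline W|\le K\,\delta_{i-1}\operatorname{Lip}W.$$
By (ii), $\Pi\widetilde W$ is a tangent extension to $X^i$ with Lipschitz constant at most $K\operatorname{Lip}W$. Iterating this explicit operation for $i=j,\dots,m$ gives a field that depends definably on $(q,\xi)$.

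*(iii).* By (ii), there is $c\in(0,1/3)$ such that $\|\Pi_p-\Pi_q\|\le1/2$ for all $p\in X^j$ with $|p-q|\le3c\,\delta(q)$. Put
$$\Sigma(q):=\{\sigma\in T_q^\perp:\ |\sigma|\le3c\,\delta(q),\ q+\sigma\in X^j\}.$$
This set is discrete by transversality, so its cardinality is bounded by uniform finiteness.

Given $p\in X^j$ with $|p-q|\le c\,\delta(q)$, solve on $X^j\setminus X^{j-1}$ the equation
$$\dot\gamma=-(\Pi_q|_{T_\gamma})^{-1}\Pi_q(p-q),\qquad\gamma(0)=p.$$
The speed is at most $2|p-q|$. So $\gamma$ stays in a compact part of this manifold and exists on $[0,1]$.

Then $\sigma:=\gamma(1)-q$ belongs to $\Sigma(q)$, and $|\sigma|\le3|p-q|$. By (ii), $|\Pi_q^\perp\dot\gamma|\le K|p-q|^2/\delta(q)$. Integrating over $[0,1]$ completes the proof. ∎
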